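# A Short Proof for Distributed Fair k-Center Clustering: One Greedy Order per Color

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wu, Feng, Huang, Xu and Wang (AAMAS 2024) gave 2-round algorithms for two fair versions of k-Center in the massively parallel computation (MPC) model. Their main theorem is a $(3+\epsilon)$-approximation with violation 1 for Group Fair k-Center (GFkC). Its companion is a $(4+\epsilon)$-approximation for Data Summarization Fair k-Center (DSFkC). We give a short, self-contained proof of both. Each machine summarizes each color separately, so every point is represented by a nearby input point of its own color. One summary then serves both problems, and one observation about the greedy order supplies all the packing arguments. The only outside tools are polynomial-time linear programming and bipartite matching.

## KEYWORDS

Clustering; Fairness; Distributed Algorithms

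## 1 INTRODUCTION

The k-Center problem asks for $k$ centers that minimize the largest distance from a point to its center. The greedy algorithm of Gonzalez [11] approximates it within a factor of 2. We consider two fair versions, in which each of the $n$ points has one of $m$ colors. GFkC requires the share of every color in every cluster to lie in a prescribed interval. DSFkC prescribes the number of centers of each color. In the MPC model, the points are split arbitrarily among $l$ machines, which exchange short messages with a coordinator.

Group fairness goes back to Chierichetti *et al.* [8]. Bercea *et al.* [4] obtained a sequential 3-approximation with violation 1 for GFkC, and overlapping colors were treated in [2, 12]. In the MPC model, Bera *et al.* [3] obtained ratio 9 with violation 7. Wu *et al.* [19] improved this to ratio $3+\epsilon$ with violation 1 for inputs of bounded doubling dimension. Ceccarello, Pietracaprina and Pucci [6] gave related coreset algorithms that allow overlapping colors, with a larger violation.

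Kleindessner *et al.* [15] proposed DSFkC as a model of fair summarization. The sequential ratio 3 [7, 13] is optimal in general metrics unless P = NP [18]. In the MPC model, Chiplunkar *et al.* [9] obtained ratio $17+\epsilon$. For bounded doubling dimension, the ratio stated in [19] is $4+\epsilon$. Ratio $3+\epsilon$ is known from Gan *et al.* [10] and, for the more general matroid center problem, from Pietracaprina *et al.* [16].

The proofs in [10, 19] build a summary that ignores colors and then restore the colors. For GFkC, Wu *et al.* import a candidate set from [5] and place artificial colored copies at its points. They construct a fair assignment of the input, transfer it to an auxiliary weighted problem, and import a rounding theorem with violation 7 from [3]. For violation 1 they refer to [4]. For DSFkC they need a second summary, and for both problems they guess the optimal cost. Gan *et al.* attach color vectors and representatives to nets, merge the nets, and call the algorithm of [13].

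**Our Contributions:** We keep the usual outline of summarizing, choosing centers and assigning, and simplify the proof in three ways (see Table 1).

- The summary is a weighted subset of the input, and the map onto it preserves colors. No copies or extra representatives are needed.
- A single greedy lemma bounds the size of the summary, its error and the cost of the centers. It also gives the matching for DSFkC. The optimal cost is never guessed.
- For GFkC, one count shows that a good fair assignment of the weights exists. The assignment we compute is already a circulation, and we round it in place. No result on clustering or rounding is used as a black box.

**Table 1: The steps of the two proofs.**

| Step | Wu *et al.* [19] | This paper |
|---|---|---|
| Greedy bounds | imported from [5, 11] | Lemma 3.1 |
| Summary | candidate set, plus one construction per problem | Lemma 3.2, for both problems |
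| A fair assignment exists | built on the input, then transferred | one count, Lemma 4.1 |
| Rounding | imported from [3, 4] | Lemma 4.2 |
| Optimal cost | geometric guessing | not needed |

The individual devices are known, and our contribution is the short proof obtained by combining them. Addanki *et al.* [1] ran the greedy algorithm per machine and per color for fair diversity maximization. The stopping rule and its size bound are from [5]. Merging optimal clusters is the argument of [2, 4], also used in [19], and a linear program over classes of interchangeable points appears in [3, 12]. Our network is a weighted, cost-free form of the one in [4], and rounding along cycles is classical (see [14]). Matching a prefix of the greedy order is due to [13].

We prove the following theorems, where $D$ is the doubling dimension of the input and $0<\epsilon\le1$.

**Theorem 1.1.** *For any initial distribution of the points, GFkC has a 2-round MPC algorithm with approximation ratio $3+\epsilon$, violation 1, and communication $O(kml\cdot(4/\epsilon)^D)$.*

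**Theorem 1.2.** *For any initial distribution of the points, DSFkC has a 2-round MPC algorithm with approximation ratio $3+\epsilon$ (hence $4+\epsilon$), no violation, and communication $O(kml\cdot(4/\epsilon)^D)$.*

Both algorithms are deterministic, run in polynomial time, and do not need to know $D$.

As in [19], the $O$-notation treats $D$ as a constant, so $\epsilon$ may be rescaled. Our exact bound for GFkC is ratio $3+3\eta$ from $kml(4/\eta)^D$ weighted points, where $\eta$ is any power of $1/2$. The argument of [19] gives this same trade-off when its three error terms are added up. Section 4.3 also treats the reading in which the hidden constant must be independent of $D$.

## 2 PRELIMINARIES

The input is a set $C$ of $n$ points with metric $d$. It is partitioned into color classes $C_1,\dots,C_m$, and also into the sets $M_1,\dots,M_l$ held by the machines. We write $[m]=\{1,\dots,m\}$, $d(v,S)=\min_{s\in S}d(v,s)$ and $cost(S,X)=\max_{v\in X}d(v,S)$. A *ball* of radius $\rho$ is a set $\{v\in C: d(c,v)\le\rho\}$ with $c\in C$.

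**Definition 2.1 (the GFkC problem).** Let $\alpha,\beta\in[0,1]^m$ be rational. A solution is a set $S\subseteq C$ of $k$ centers and a map $\phi:C\to S$ such that every cluster $O=\phi^{-1}(s)$ satisfies
$$\beta_h|O|\le|O\cap C_h|\le\alpha_h|O|\qquad\text{for all }h\in[m].\tag{1}$$
The cost to be minimized is $\max_{v\in C}d(v,\phi(v))$.

Like [19], we use the notion of violation from [4, Definition 6].

**Definition 2.2 (violation 1).** A fractional assignment divides the unit mass of each point among the centers. It is *fair* if the masses received by each center satisfy (1) in place of the cardinalities. A map $\phi:C\to S$ has *violation 1* if there is a fair fractional assignment to $S$ such that, at every center, the cluster size and each color count under $\phi$ equal the floor or the ceiling of the corresponding mass.

**Definition 2.3 (the DSFkC problem).** Let $k_1+\dots+k_m=k$. A solution is a set $S\subseteq C$ with $|S\cap C_h|=k_h$ for all $h$. The cost to be minimized is $cost(S,C)$.

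**Definition 2.4 (doubling dimension).** $D$ is the least number such that every ball can be covered by at most $2^D$ balls of half its radius.

We assume that the instance is feasible. For the problem under discussion, $\tau$ is the optimal cost and $S^*$ is an optimal set of centers. In both problems, the $k$ balls of radius $\tau$ around $S^*$ cover $C$.

In the first round, each machine sends one message to the coordinator. In the second, the coordinator computes and announces the solution. A point or an integer of $O(\log n)$ bits counts as one unit of communication.

## 3 OBTAINING A SUMMARY ON EACH MACHINE

A *greedy order* of a nonempty set $X\subseteq C$ starts at any point and repeatedly appends a remaining point farthest from those already listed. Fix such an order, and let $X^{(i)}$ be the set of its first $\min(i,|X|)$ points. Note that $cost(X^{(i)},X)$ is nonincreasing in $i$.

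**Lemma 3.1.** *Let $\rho\ge0$, and let $p\ge1$ be least with $cost(X^{(p)},X)\le2\rho$. Then no ball of radius $\rho$ contains two points of $X^{(p)}$. In particular, if $t$ such balls cover $X$, then $p\le t$.*

*Proof.* For $1<i\le p$, the $i$-th point is at distance $cost(X^{(i-1)},X)>2\rho$ from the set of earlier points. Two points in a ball of radius $\rho$ are within $2\rho$ of each other. □

Applying the lemma to the $k$ optimal balls gives
$$cost(X^{(k)},X)\le2\tau\qquad\text{for every nonempty }X\subseteq C.\tag{2}$$

Fix $\eta\in\{1,\frac12,\frac14,\dots\}$. The first round is the same for both problems.

> **Algorithm 1: Summarize** (on machine $j$)
>
> For each color $h$ such that $X=M_j\cap C_h$ is nonempty:
> 1. Let $r=cost(X^{(k)},X)$, and let $t\ge k$ be least with $cost(X^{(t)},X)\le\eta r/2$.
> 2. Map each $v\in X$ to a nearest point $\pi(v)\in X^{(t)}$, with $\pi(v)=v$ for $v\in X^{(t)}$.
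> 3. Send each $e\in X^{(t)}$ to the coordinator, with its color and its weight $w_e=|\pi^{-1}(e)|$.

Let $E\subseteq C$ be the set of all points sent. Since $t\ge k$, we have $|E|\ge k$ and $|E\cap C_h|\ge\min(k,|C_h|)$ for all $h$.

**Lemma 3.2.** *The map $\pi:C\to E$ preserves colors, and $d(v,\pi(v))\le\eta\tau$ for all $v\in C$. Moreover, $|E|\le kml\,(4/\eta)^D$.*

*Proof.* Each set $X$ has a single color, and (2) gives $d(v,\pi(v))\le\eta r/2\le\eta\tau$.

At most $k$ balls of radius $r$ cover $X$. Halving the radius $\log_2(4/\eta)$ times gives a cover by at most $k(4/\eta)^D$ balls of radius $\eta r/4$. By Lemma 3.1, $t\le k(4/\eta)^D$. There are at most $ml$ sets $X$. □

## 4 DISTRIBUTED ALGORITHMS

### 4.1 The GFkC Problem in the MPC Model

The coordinator takes $S=E^{(k)}$ as the centers and divides the weights among them. A *table* is a nonnegative array $(x_{es})_{e\in E,\,s\in S}$ with $\sum_s x_{es}=w_e$ for all $e$. Its *radius* is the largest $d(e,s)$ with $x_{es}>0$. Its *loads* are
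$$x(s)=\sum_{e\in E}x_{es}\qquad\text{and}\qquad x_h(s)=\sum_{e\in E\cap C_h}x_{es}.$$
The table is *fair* if $\beta_h\,x(s)\le x_h(s)\le\alpha_h\,x(s)$ for all $s$ and $h$.

For each $R$, the fair tables of radius at most $R$ form a polytope $\mathcal P(R)$. Linear programming finds a vertex of it, or reports that it is empty, in polynomial time [17].

> **Algorithm 2: Assign** (on the coordinator)
> 1. Let $S=E^{(k)}$.
> 2. Find the least $R\in\{d(e,s):e\in E,\,s\in S\}$ with $\mathcal P(R)\ne\emptyset$, and a vertex $x$ of $\mathcal P(R)$.
> 3. Round $x$ to an integer table $y$ by Lemma 4.2.
> 4. Output $S$. For each $y_{es}>0$, send $(e,s,y_{es})$ to the machine holding $e$.

The table $y$ specifies the clustering $\phi$. The machine holding $e$ splits $\pi^{-1}(e)$ arbitrarily into parts of sizes $y_{es}$, and assigns each part to its center $s$.

**Lemma 4.1.** *Some fair table has radius at most $(3+2\eta)\tau$.*

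*Proof.* For each optimal center $c$, send its entire cluster to a point of $S$ nearest to $\pi(c)$. By (2) with $X=E$, that point is within $2\tau$ of $\pi(c)$. Let $x_{es}$ count the points of $\pi^{-1}(e)$ sent to $s$. This is a table.

Since $\pi$ preserves colors, the loads at $s$ are the size and the color counts of a disjoint union of optimal clusters. Adding (1) over these clusters shows that $x$ is fair.

If $x_{es}>0$, then some $v\in\pi^{-1}(e)$, with optimal center $c$, was sent to $s$. Hence
$$d(e,s)\le d(e,v)+d(v,c)+d(c,\pi(c))+d(\pi(c),s)\le\eta\tau+\tau+\eta\tau+2\tau.\qquad\square$$

**Lemma 4.2.** *From any rational table $x$, one can compute in polynomial time a table $y$ in which every entry and every load is the floor or the ceiling of its value in $x$.*

*Proof.* Take a root $o$ and separate nodes for the elements of $E$, of $S\times[m]$ and of $S$. For all $h\in[m]$, $e\in E\cap C_h$ and $s\in S$, include the following arcs (each arc once) with the values shown:
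$$o\xrightarrow{\ w_e\ }e\xrightarrow{\ x_{es}\ }(s,h)\xrightarrow{\ x_h(s)\ }s\xrightarrow{\ x(s)\ }o.$$

Inflow equals outflow at every node, so no node meets exactly one arc of nonintegral value. Such arcs, if there are any, therefore contain a cycle when directions are ignored. Traverse this cycle, adding $\theta$ on forward arcs and subtracting $\theta$ on backward arcs, where $\theta>0$ is the least amount that makes one of these values integral.

This step preserves flow conservation, moves no value past an integer, and reduces the number of nonintegral arcs. Repeat it until none remain. Every value has then been rounded up or down, and the integers $w_e$ are unchanged. Let $y_{es}$ be the final value on $e\to(s,h)$. By conservation, $y$ is a table whose loads are the final values on the arcs $(s,h)\to s$ and $s\to o$. □

**Theorem 4.3.** *Algorithms 1 and 2 produce a clustering with violation 1 and cost at most $(3+3\eta)\tau$. They communicate $O(kml(4/\eta)^D)$ units, with an absolute hidden constant.*

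*Proof.* *Cost.* Lemma 4.1 gives $R\le(3+2\eta)\tau$. Zero entries stay zero under rounding, so $d(v,\phi(v))\le d(v,\pi(v))+R\le(3+3\eta)\tau$.

*Violation.* Let each $v\in C$ give mass $x_{\pi(v)s}/w_{\pi(v)}$ to each $s\in S$. The masses received are the loads of $x$, so this fractional assignment is fair. The cluster sizes and color counts of $\phi$ are the loads of $y$. By Lemma 4.2, $\phi$ has violation 1.

*Communication.* Apart from constraints $x_{es}\ge0$ and $x_{es}=0$, the polytope $\mathcal P(R)$ has $|E|+2km$ constraints. So the vertex $x$, and hence $y$, has at most $|E|+2km$ nonzero entries. Lemma 3.2 now bounds the messages of both rounds. □

### 4.2 The DSFkC Problem in the MPC Model

The coordinator uses the same set $E$ and ignores the weights. It creates $k$ *slots*, of which $k_h$ have color $h$.

> **Algorithm 3: Select** (on the coordinator)
>
> For each $p\in[k]$ and each $R\in\{d(e,e'):e,e'\in E\}$:
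> 1. Join $s\in E^{(p)}$ to the slots of color $h$ if some point of $E\cap C_h$ is within $R$ of $s$.
> 2. Find a matching that covers $E^{(p)}$. If there is none, skip this pair $(p,R)$.
> 3. For each $s\in E^{(p)}$, select a nearest point of $E$ with the color of its slot. Add points of $E$ until exactly $k_h$ distinct points of each color $h$ are selected.
>
> Among the sets $S$ so obtained, output one that minimizes $cost(S,E)$.

Step 3 is possible because $|E\cap C_h|\ge\min(k,|C_h|)\ge k_h$.

**Theorem 4.4.** *Algorithms 1 and 3 produce a feasible solution of cost at most $(3+2\eta)\tau$. They communicate $O(kml(4/\eta)^D)$ units, with an absolute hidden constant.*

*Proof.* Let $p\ge1$ be least with $cost(E^{(p)},E)\le2\tau$. For each $s\in E^{(p)}$, choose $c_s\in S^*$ within $\tau$ of $s$. By Lemma 3.1 these centers are distinct, so $p\le k$.

Identify the slots with the points of $S^*$, respecting colors. The point $\pi(c_s)\in E$ has the color of $c_s$. Hence $s\mapsto c_s$ is a matching that covers $E^{(p)}$ for
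$$R=\max_{s\in E^{(p)}}d(s,\pi(c_s))\le(1+\eta)\tau.$$

The set built for this pair $(p,R)$ has a point within $R$ of every point of $E^{(p)}$, so its cost on $E$ is at most $2\tau+R$. The output $S$ is no worse on $E$. By Lemma 3.2,
$$cost(S,C)\le\eta\tau+2\tau+R\le(3+2\eta)\tau,$$
and the same lemma bounds the communication. □

### 4.3 Obtaining the Stated Bounds

*Proof of Theorems 1.1 and 1.2.* Choose the power $\eta$ of $1/2$ with $\epsilon/6<\eta\le\epsilon/3$. Theorems 4.3 and 4.4 give ratio at most $3+\epsilon$. The communication bound follows from $(4/\eta)^D\le6^D(4/\epsilon)^D$. □

**Remark 4.5.** For $\epsilon\le1/2$, both statements of [19] also hold without the factor $6^D$. Take $\eta=1/2$, so that $(4/\eta)^D\le(4/\epsilon)^D$.

For DSFkC, Theorem 4.4 already gives ratio 4. For GFkC, the statement in [19] places no limit on local computation, so the coordinator may try every $k$-subset $S\subseteq E$ in Algorithm 2 and keep the one with the least $R$. When $S\supseteq\pi(S^*)$, the term $2\tau$ disappears from Lemma 4.1. The ratio is then at most $1+3\eta<3$.

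For GFkC, we do not claim polynomial time together with a hidden constant independent of $D$. The argument of [19] does not give that combination either.

## 5 CONCLUSIONS

Summarizing each color separately gives a color-preserving map from the input onto a small subset, and this map moves no point by more than $\eta\tau$. Given the map, the GFkC theorem follows from one count and one rounding of a circulation, and the DSFkC theorem from one matching. The doubling dimension is used only to bound the size of the subset.
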